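\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\OP}{\mathrm O_{\mathbb P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Error Bound for Variance-Reduced Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-Reduced Sketching (VRS) is a tensor method of Peng, Khoo and Wang for estimating a multivariate density. Their main theorem bounds its error by the univariate nonparametric rate, times a factor depending on the ranks, plus the best low-rank approximation error. We give a short, self-contained proof of this theorem for the same estimator, tuning parameters and bases. One comparison with the truncated higher-order SVD of the density reduces the error to a single noise term, and one multilinear expansion bounds that term. When the retained singular values stay away from zero, the only probabilistic input is the variance of a sample mean. Three short lemmas extend the argument to ranks and singular values that vary with the sample size, over the whole range allowed by the theorem.
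\end{abstract}

\noindent\textbf{\textit{Keywords---}} Density estimation, tensor sketching, Tucker rank, sample reuse

\section{Introduction}

A density with $\alpha$ derivatives in $d$ variables can in general be estimated from $N$ observations only at the rate $N^{-\alpha/(2\alpha+d)}$. Faster rates require structure. Low Tucker rank is a useful choice, since it covers additive densities, product densities and finite mixtures of product densities. \citet{PKW} exploit it with a spectral estimator, Variance-Reduced Sketching (VRS), and prove that
\begin{equation}\label{eq:rate}
\|\widetilde A-A^*\|_{L_2}=\OP\bigg(\frac{\sqrt{r_1\cdots r_d}}{N^{\alpha/(2\alpha+1)}}+\xi\bigg).
\end{equation}
Here $A^*$ is the density, $\widetilde A$ is the estimator with ranks $(r_1,\dots,r_d)$, and $\xi$ is the distance from $A^*$ to the functions of those ranks. Their proof passes through more than twenty auxiliary statements. This paper gives a more direct one.

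\subsection{A short route to the VRS bound}

VRS estimates the range of $A^*$ in each variable from a sketch, refines these ranges once, and projects a second sample onto the result. Our proof has two parts.

The first part is deterministic. We compare the data throughout with one function of exactly low rank, the truncated higher-order SVD of $A^*$. The Eckart--Young theorem then bounds the error of the refinement in a single display, \eqref{eq:refine}. This replaces the variable-by-variable recursion, the Mirsky-type lemmas and the identification of sketched column spaces in the original proof.

The second part deals with the fact that the sketch and the refinement use the same observations. We write each sketched projection as a nonrandom projection plus a small fluctuation, and expand their tensor product. For singular values bounded away from zero, in particular for a fixed density and fixed ranks, this finishes the proof with no concentration inequality (Remark~\ref{rem:fixed}).

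The remaining work, Lemmas~\ref{lem:center}--\ref{lem:four}, concerns singular values that tend to zero. Here the original argument needs repair. It requires the sketched ranges to lie within an angle $\OP(m^{-1/2})$ of the population ranges, where $m$ is the number of basis functions per variable. At the edge of the signal condition, the bound from which this is deduced is only of constant order. We instead center at the leading eigenspace of the \emph{expected Gram matrix} of the sketch, so that a constant angle to the population range suffices. We also avoid the uniform bound on the basis functions used in the original Bernstein step, which the Legendre basis does not satisfy.

\subsection{Related literature}

The estimator and the theorem are due to \citet{PKW}, and we know of no other proof for this estimator. \citet{Xu} analyze a closely related intensity estimator. They separate initialization from refinement by a three-way sample split. Their bound has a logarithmic factor and, for univariate blocks, requires $d<2\alpha+2$. \citet{Kumar} prove a bias--variance bound for third-order tensors with independent sub-Gaussian noise entries. Neither result implies \eqref{eq:rate}.

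Our ingredients have earlier sources. The truncated higher-order SVD and its error bound are from \citet{DDV}. That one refinement suffices after a constant-angle initialization belongs to the analysis of higher-order orthogonal iteration \citep{ZX,Luo}. So does the splitting of an estimated subspace into a fixed part and a remainder, and \citet{PKW} use both ideas. Lemma~\ref{lem:center} applies the residual argument of \citet{DK} to a Gram matrix, in the spirit of \citet{CZ}. The bias that it avoids is the one studied in heteroskedastic PCA \citep{ZCW}. Lemma~\ref{lem:op} is Lindeberg's replacement method with a smoothed maximum, as in \citet{Chatterjee}. Much finer matrix comparisons are given by \citet{BvH} and \citet{Tropp}, but we do not need them.

\subsection{Organization}

Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:proof} contains the proof. Appendix~\ref{app:dev} proves the one deviation bound that it uses, and Appendix~\ref{app:basis} treats the bases.

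\subsection{Notations}

The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function and the Frobenius (Hilbert--Schmidt) norm of an operator. We write $\|\cdot\|_p$ for the $L_p$ norm, $\|\cdot\|_{\op}$ for the operator norm and $s_i(\cdot)$ for the $i$-th singular value. For $\alpha\in\mathbb N$, $W_2^\alpha$ is the Sobolev space of order $\alpha$. All projections are orthogonal.

The constants in $\lesssim$, $\asymp$ and $\OP$ depend only on $d$, $\alpha$, the basis, the bound $K$ below and the tuning constants. They do not depend on the ranks or on the singular values. Inequalities are asserted for all sufficiently large $N$.

\subsection{Background: functions as matrices}

For $F\in L_2([0,1]^d)$, let $F_{(j)}$ be the integral operator with kernel $F$, row variable $z_j$ and the other variables as column variables. Thus $\|F_{(j)}\|=\|F\|$. Given projections $V_1,\dots,V_d$ on $L_2([0,1])$, put $V=\bigotimes_kV_k$ and $V_{-j}=\bigotimes_{k\ne j}V_k$. Applying the factors one at a time gives
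\begin{equation}\label{eq:tele}
\|F-VF\|\le\sum_{k=1}^d\|(I-V_k)F_{(k)}\|.
\end{equation}
We use two classical facts about Hilbert--Schmidt operators. Weyl's inequality states that $|s_i(M)-s_i(M')|\le\|M-M'\|_{\op}$. The Eckart--Young theorem states that if $P$ projects onto $r$ leading left singular functions of $M$, then $\|(I-P)M\|\le\|M-M'\|$ for every $M'$ of rank at most $r$.

\section{Density estimation by sketching}\label{sec:main}

Fix $d\ge2$ and $\alpha\in\mathbb N$, and let $Z_1,\dots,Z_N\in[0,1]^d$ be the data, with $N=2n$. Let $\{\phi_\mu\}_{\mu\ge1}$ be an orthonormal basis of $L_2([0,1])$. Write $\Pi_k$ for the projection onto the span of its first $k$ elements, and $\M$ for the range of $\Pi_m$. Define
\[
\varphi(x)=\sum_{\mu\le m}\phi_\mu(x)\phi_\mu\in\M,\qquad
\Phi(z)=\varphi(z_1)\otimes\cdots\otimes\varphi(z_d),
\]
so that $\langle\Phi(z),G\rangle=G(z)$ for $G\in\M^{\otimes d}$. The projected empirical measures of the two halves of the sample are
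\[
\widehat T=\frac1n\sum_{i\le n}\Phi(Z_i),\qquad \widehat T'=\frac1n\sum_{i>n}\Phi(Z_i).
\]
In this notation, Algorithm~2 of \citet{PKW} reads as follows.

\begin{quote}
\textbf{Algorithm (VRS).} The inputs are the data, $m$, ranks $r_j$ and sketch sizes $\ell_j$.
\begin{enumerate}
\item For each $j$, put $S_j=\Pi_{\ell_j}^{\otimes(d-1)}$. Let $P_j$ project onto the $r_j$ leading left singular functions of $Y_j=\widehat T_{(j)}S_j$.
\item For each $j$, let $Q_j$ project onto the $r_j$ leading left singular functions of $\widehat T_{(j)}P_{-j}$.
\item Return $\widetilde A=Q\widehat T'$, where $Q=Q_1\otimes\cdots\otimes Q_d$.
\end{enumerate}
\end{quote}
Singular functions are taken in $\M$, with ties broken by any measurable rule. This description uses $\ell_j,r_j\le m$, which we verify in Appendix~\ref{app:scales}. The hypotheses are those of \citet{PKW}.

\begin{assumption}\label{as:basis}
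The basis is either the normalized Legendre basis, or the eigenbasis of a kernel with eigenvalues $\asymp\mu^{-2\alpha}$ whose reproducing kernel Hilbert space is $W_2^\alpha([0,1])$.
\end{assumption}

\begin{assumption}\label{as:density}
The observations are independent with density $A^*$, where $\|A^*\|_\infty\le K$ and $\|A^*\|_{W_2^\alpha}\le K$ for a constant $K$.
\end{assumption}

\begin{assumption}\label{as:gap}
For each $j$, the singular value $\sigma_j=s_{r_j}(A^*_{(j)})$ satisfies, for a sufficiently large constant $C_{snr}$,
\[
N/\log N>C_{snr}\,\sigma_j^{-2-(d-1)/\alpha}\quad\text{and}\quad
s_{r_j+1}(A^*_{(j)})\le\sigma_jN^{-\alpha/(2\alpha+1)}.
\]
\end{assumption}

Both $A^*$ and the ranks may depend on $N$. Put
\[
R=r_1\cdots r_d,\qquad \xi=\inf\big\{\|A^*-F\|:\ \operatorname{rank}F_{(j)}\le r_j\text{ for all }j\big\}.
\]

\begin{theorem}[{\citealp[Theorem~3]{PKW}}]\label{thm:main}
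Let Assumptions~\ref{as:basis}--\ref{as:gap} hold. Take $m\asymp N^{1/(2\alpha+1)}$ and $\ell_j=\lceil C_L\sigma_j^{-1/\alpha}\rceil$ with a sufficiently large constant $C_L$. Then
\[
\|\widetilde A-A^*\|=\OP\big(\sqrt R\,N^{-\alpha/(2\alpha+1)}+\xi\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:proof}. It uses Assumption~\ref{as:gap} only through its consequences
\begin{equation}\label{eq:weak}
n\sigma_j^{2+(d-1)/\alpha}\to\infty\quad\text{and}\quad s_{r_j+1}(A^*_{(j)})\le\sigma_j/4.
\end{equation}

\section{Conclusion}\label{sec:conclusion}

The error bound for VRS follows from one low-rank comparison and one expansion around nonrandom projections. The argument covers both families of bases and every $d\ge2$ and $\alpha\in\mathbb N$, with no further sample splitting. It also shows that the polynomial singular gap in the original hypothesis can be replaced by a constant ratio, and the factor $\log N$ by any divergent sequence.

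\begin{thebibliography}{99}\small
\bibitem[Brailovskaya and van Handel(2024)]{BvH} T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. \emph{Geom. Funct. Anal.} 34, 2024.
\bibitem[Cai and Zhang(2018)]{CZ} T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.} 46, 2018.
\bibitem[Canuto and Quarteroni(1982)]{CQ} C. Canuto and A. Quarteroni. Approximation results for orthogonal polynomials in Sobolev spaces. \emph{Math. Comp.} 38, 1982.
\bibitem[Chatterjee(2005)]{Chatterjee} S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
\bibitem[Davidson and Szarek(2001)]{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem[Davis and Kahan(1970)]{DK} C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1970.
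\bibitem[De Lathauwer et~al.(2000)]{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.} 21, 2000.
\bibitem[Kumar et~al.(2025)]{Kumar} S. Kumar, X. Luo, H. Xu, C. M. Madrid Padilla, O. H. Madrid Padilla and D. Wang. Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382, 2025.
\bibitem[Luo et~al.(2021)]{Luo} Y. Luo, G. Raskutti, M. Yuan and A. R. Zhang. A sharp blockwise tensor perturbation bound for orthogonal iteration. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[Peng et~al.(2024)]{PKW} Y. Peng, Y. Khoo and D. Wang. Multivariate density estimation via variance-reduced sketching. arXiv:2401.11646, 2024.
\bibitem[Pollard(1947)]{Pollard} H. Pollard. The mean convergence of orthogonal series. I. \emph{Trans. Amer. Math. Soc.} 62:387--403, 1947.
\bibitem[Szeg\H{o}(1975)]{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
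\bibitem[Tropp(2026)]{Tropp} J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
\bibitem[Xu et~al.(2025)]{Xu} H. Xu, C. M. Madrid Padilla, O. H. Madrid Padilla and D. Wang. Multivariate Poisson intensity estimation via low-rank tensor decomposition. arXiv:2504.15879, 2025 (version of May 2026).
\bibitem[Zhang et~al.(2022)]{ZCW} A. R. Zhang, T. T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Ann. Statist.} 50, 2022.
\bibitem[Zhang and Xia(2018)]{ZX} A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\end{thebibliography}

\appendix

\section{Proofs related to Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Variance and bias}\label{app:scales}

Put $T=\E\widehat T=\Pi_m^{\otimes d}A^*$ and $E=\widehat T-T=\sum_{i\le n}H_i$, where $H_i=(\Phi(Z_i)-T)/n$. For $G\in\M^{\otimes d}$ we have $\operatorname{Var}G(Z_1)\le K\|G\|^2$. Summing over the rows of any nonrandom linear map $\Lambda$ defined on $\M^{\otimes d}$ gives
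\begin{equation}\label{eq:var}
\E\|\Lambda E\|^2=n\,\E\|\Lambda H_1\|^2\le K\|\Lambda\|^2/n.
\end{equation}

Let $L_j=\ell_j^{d-1}$. Since $\sigma_j\le K$, we have $L_j\lesssim\sigma_j^{-(d-1)/\alpha}$. By \eqref{eq:weak}, $n\sigma_j^2$ is of larger order than both $L_j$ and
\[
n^{(d-1)/(2\alpha+d-1)}\asymp m^{(2\alpha+1)(d-1)/(2\alpha+d-1)}.
\]
The exponent of $m$ is nondecreasing in $\alpha$, so
\begin{equation}\label{eq:scales}
L_j=o(n\sigma_j^2),\qquad m\le m^{3(d-1)/(d+1)}=o(n\sigma_j^2),\qquad m\lesssim n^{1/3}.
\end{equation}
In particular $m^{-\alpha}\asymp\sqrt{m/n}=o(\sigma_j)$, and hence $\ell_j\le m$.

Both bases satisfy $\|f-\Pi_kf\|\lesssim k^{-\alpha}\|f\|_{W_2^\alpha}$ (Appendix~\ref{app:basis}). Apply this along coordinate lines and use \eqref{eq:tele}. With $X_j=\E Y_j=\Pi_mA^*_{(j)}S_j$ and a constant $C$ independent of $C_L$, we obtain
\begin{equation}\label{eq:bias}
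\|A^*-T\|\le Cm^{-\alpha},\qquad
\|A^*_{(j)}-X_j\|\le C(m^{-\alpha}+\ell_j^{-\alpha})\le\sigma_j/20,
\end{equation}
once $C_L$ is large. Thus $s_{r_j}(X_j)\ge0.95\,\sigma_j$, which also gives $r_j\le m$.

\subsection{Consistency of VRS}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the sketch.} By Lemma~\ref{lem:op} and \eqref{eq:scales},
$\|Y_j-X_j\|_{\op}^2=\OP((m+L_j)/n)=o_{\mathbb P}(\sigma_j^2)$. So the event
\[
\mathcal E=\{\|Y_j-X_j\|_{\op}\le\sigma_j/20\text{ for all }j\}
\]
has probability tending to one. On $\mathcal E$, Weyl's inequality, \eqref{eq:weak} and \eqref{eq:bias} give $\|(I-P_j)Y_j\|_{\op}=s_{r_j+1}(Y_j)\le\sigma_j/4+\sigma_j/10$. Hence
\begin{equation}\label{eq:crude}
\|(I-P_j)M\|_{\op}\le\sigma_j/2\qquad\text{for }M\in\{Y_j,\ X_j,\ A^*_{(j)}\}.
\end{equation}

\textbf{Step 2: the refinement.} Let $U_k$ project onto the $r_k$ leading left singular functions of $A^*_{(k)}$, and put $B=(U_1\otimes\cdots\otimes U_d)A^*$. By \eqref{eq:tele} and Eckart--Young, $\|A^*-B\|\le d\xi$.

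Every $u$ in the range of $U_k$ equals $A^*_{(k)}v$ for some $v$ with $\|v\|\le\|u\|/\sigma_k$. On $\mathcal E$, \eqref{eq:crude} therefore gives $\|P_ku\|\ge\|u\|/2$. Singular values multiply under tensor products, so $\|P_{-j}g\|\ge2^{1-d}\|g\|$ for $g$ in the range of $U_{-j}$. This range contains the row space of $(I-Q_j)B_{(j)}$. Consequently
\begin{equation}\label{eq:refine}
\begin{aligned}
2^{1-d}\|(I-Q_j)B_{(j)}\|&\le\|(I-Q_j)B_{(j)}P_{-j}\|\\
&\le\|(I-Q_j)\widehat T_{(j)}P_{-j}\|+\|(\widehat T-B)_{(j)}P_{-j}\|\\
&\le2\|(\widehat T-B)_{(j)}P_{-j}\|\ \le\ 2\|E_{(j)}P_{-j}\|+2\|T-B\|.
\end{aligned}
\end{equation}
The third inequality is Eckart--Young, since $B_{(j)}P_{-j}$ has rank at most $r_j$.

\textbf{Step 3: the projection.} Write
\[
\widetilde A-A^*=Q(\widehat T'-T)+Q(T-B)-(B-QB)+(B-A^*).
\]
By \eqref{eq:tele}, \eqref{eq:bias} and \eqref{eq:refine}, on $\mathcal E$,
\[
\|\widetilde A-A^*\|\lesssim\xi+m^{-\alpha}+\|Q(\widehat T'-T)\|+\sum_{j=1}^d\|E_{(j)}P_{-j}\|.
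\]
The projection $Q$ has rank $R$ and is independent of $\widehat T'$, so the third term is $\OP(\sqrt{R/n})$ by \eqref{eq:var}. The sum is $\OP(\sqrt{mR/n})$ by Lemma~\ref{lem:reuse} below. Finally, $m^{-\alpha}\asymp\sqrt{m/n}\asymp N^{-\alpha/(2\alpha+1)}$.
\end{proof}

To bound the remaining noise term, let $\bar P_j$ project onto $r_j$ leading orthonormal eigenfunctions of the nonrandom operator $\Gamma_j=\E(Y_jY_j^\top)$ on $\M$. Lemmas~\ref{lem:center} and~\ref{lem:four} show that
\begin{equation}\label{eq:inputs}
\|P_j-\bar P_j\|^2=\OP(r_j\rho/m),\qquad \|h\|_4^2\lesssim\tau\ \text{ for each of these eigenfunctions }h,
\end{equation}
where $\rho$ and $\tau$ are given by
\[
\begin{array}{c|cccc}
 &d=2&d=3&d=4&d\ge5\\\hline
\rho&m&m^{1/2}&m^{1/5}&1\\
\tau&n^{0.35}&n^{0.26}&n^{0.21}&n^{0.21}
\end{array}
\]
Substituting these values and using \eqref{eq:scales}, we find
\begin{align}
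m^2/(n\sigma_j^2)\lesssim\rho,\qquad m^2\tau\log^dn&\lesssim n\rho&&\text{for all }d,\label{eq:ar1}\\
\rho^t\le m,\qquad \rho^t\tau^{d-1-t}&\lesssim n^{0.49}&&\text{for }1\le t<d\le4.\label{eq:ar2}
\end{align}
The largest exponent in the last bound is $1/15+0.42$, at $d=4$ and $t=1$.

\begin{lemma}\label{lem:reuse}
For each $j$, $\|E_{(j)}P_{-j}\|^2=\OP(mR/n)$.
\end{lemma}

\begin{proof}
Put $\Delta_k=P_k-\bar P_k$ and expand $P_{-j}=\bigotimes_{k\ne j}(\bar P_k+\Delta_k)$ into $2^{d-1}$ terms. Fix the term with factors $\Delta_k$ for $k\in J$ and $\bar P_k$ for the remaining indices $k\in J'$. Let $t=|J|$ and $R'=\prod_{k\in J'}r_k$. Apply the factors $\bar P_k$ to $E$, and unfold the result with the variables in $J$ as column variables. This gives an $mR'\times m^t$ matrix $E_J$. The corresponding term of $E_{(j)}P_{-j}$ has squared norm
\[
\Big\|E_J\bigotimes_{k\in J}\Delta_k\Big\|^2\le\|E_J\|_{\op}^2\prod_{k\in J}\|\Delta_k\|^2
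=\|E_J\|_{\op}^2\cdot\OP\Big((\rho/m)^t\prod_{k\in J}r_k\Big).
\]
No independence is used here. It now suffices to show that
\begin{equation}\label{eq:goal}
\|E_J\|_{\op}^2=\frac{m^{t+1}R'}{n}\,\OP(\rho^{-t}).
\end{equation}
If $\rho^t=1$, this follows from \eqref{eq:var}. Otherwise $1\le t<d\le4$, and we apply Lemma~\ref{lem:op}. By \eqref{eq:inputs} and \eqref{eq:nu}, its parameter satisfies $\nu\lesssim(m\sqrt{\log n})^{t+1}R'\tau^{d-1-t}$. Hence
\[
\|E_J\|_{\op}^2=\frac{m^{t+1}R'}{n}\,\OP\Big(\frac1m+\frac{\tau^{d-1-t}\log^4n}{\sqrt n}\Big),
\]
and \eqref{eq:ar2} gives \eqref{eq:goal}.
\end{proof}

\begin{remark}\label{rem:fixed}\normalfont
If the $\sigma_j$ are bounded away from zero, Lemmas~\ref{lem:center}--\ref{lem:four} are unnecessary. In that case $L_j$ is bounded, so \eqref{eq:var} gives $\|Y_j-X_j\|=\OP(m^{-\alpha})$, which suffices for Step~1. Let $\bar P_j$ project instead onto the $r_j$ leading left singular functions of $X_j$. Assumption~\ref{as:gap} gives $s_{r_j+1}(X_j)\le s_{r_j+1}(A^*_{(j)})\lesssim m^{-\alpha}$, so
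\[
\|(I-P_j)\bar P_j\|_{\op}\le\frac{\|(I-P_j)X_j\|_{\op}}{s_{r_j}(X_j)}
\le\frac{s_{r_j+1}(X_j)+2\|Y_j-X_j\|}{0.95\,\sigma_j}=\OP(m^{-\alpha}).
\]
Thus $\|P_j-\bar P_j\|^2=\OP(r_j/m)$, and the proof of Lemma~\ref{lem:reuse} applies with $\rho=1$.
\end{remark}

\subsection{Concentration of the sketched ranges}

Fix $j$ and drop it from $X,Y,P,\bar P,\Gamma,L,\ell,r$ and $\sigma$. Put $W=Y-X$, so that $\Gamma=XX^\top+\E(WW^\top)$. Let $h$ be one of the $r$ leading unit eigenfunctions of $\Gamma$, with eigenvalue $\lambda$. Since $\Gamma\succeq XX^\top$, \eqref{eq:scales} and \eqref{eq:bias} give
\begin{equation}\label{eq:eig}
\lambda\ge\sigma^2/2,\qquad\|X^\top h\|^2\le\lambda,\qquad L/n=o(\lambda).
\end{equation}

\begin{lemma}\label{lem:center}
We have $\|P-\bar P\|^2=\OP(r\rho/m)$.
\end{lemma}

\begin{proof}
The operator $YY^\top$ commutes with $P$. On $\mathcal E$, its norm on the range of $I-P$ is at most $\sigma^2/4\le\lambda/2$, by \eqref{eq:crude}. Let $O$ project onto the row space of $X$, which has dimension at most $m$. Then, on $\mathcal E$,
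\begin{align*}
\tfrac\lambda2\|(I-P)h\|&\le\|(I-P)(YY^\top-\Gamma)h\|\\
&\le\|WX^\top h\|+\tfrac\sigma2\|OW^\top h\|+\|(WW^\top-\E WW^\top)h\|,
\end{align*}
where the second line uses \eqref{eq:crude} for $X$. By \eqref{eq:var} and \eqref{eq:eig}, the first two terms have second moment $\lesssim m\lambda/n$.

For the third, write $W=\sum_iD_i$ with $D_i=(H_i)_{(j)}S_j$. The vectors $(D_iD_{i'}^\top+D_{i'}D_i^\top)h$, $i<i'$, are centered and uncorrelated. Two applications of \eqref{eq:var} give
\[
\E\Big\|\sum_{i\ne i'}D_iD_{i'}^\top h\Big\|^2\le2n^2\,\E\|D_1D_2^\top h\|^2
\le2n^2\cdot\frac{Km}{n^2}\cdot\frac{KL}{n^2}\lesssim\frac{m\lambda}{n}.
\]
For the diagonal part, Cauchy--Schwarz, \eqref{eq:nu}, \eqref{eq:fourth} and Lemma~\ref{lem:four} give
\[
\E\Big\|\sum_i(D_iD_i^\top-\E D_iD_i^\top)h\Big\|^2
\le n\big(\E\|D_1\|^4\,\E\|D_1^\top h\|^4\big)^{1/2}\lesssim\frac{m\tau L^2\log^dn}{n^3}.
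\]
Divide by $\lambda^2$ and use \eqref{eq:eig} and \eqref{eq:ar1}:
\[
\E\big[\mathbf 1_{\mathcal E}\|(I-P)h\|^2\big]\lesssim\frac m{n\sigma^2}+\frac{m\tau\log^dn}{n}\lesssim\frac\rho m.
\]
Since $P$ and $\bar P$ have equal rank, $\|P-\bar P\|^2=2\sum_h\|(I-P)h\|^2$, the sum being over the $r$ eigenfunctions. Markov's inequality and $\mathbb P(\mathcal E)\to1$ finish the proof.
\end{proof}

\section{A deviation bound}\label{app:dev}

For a projection $V_k$ onto a subspace of $\M$, let $\nu(V_k)$ be the $L_2$ norm of the function $x\mapsto\|V_k\varphi(x)\|^2=\sum_hh(x)^2$, where $h$ runs over an orthonormal basis of that subspace. The triangle inequality and Appendix~\ref{app:basis}, respectively, give
\begin{equation}\label{eq:nu}
\nu(V_k)\le\sum_h\|h\|_4^2,\qquad \nu(\Pi_\ell)\lesssim\ell\sqrt{\log n}\quad(\ell\le m).
\end{equation}
For nonrandom nonzero projections $V_1,\dots,V_d$ of this kind, put $\nu=\prod_k\nu(V_k)$. Since $A^*\le K$, the integral over the cube factorizes and
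\begin{equation}\label{eq:fourth}
\E\|VH_1\|^4\le16n^{-4}\,\E\|V\Phi(Z_1)\|^4\le16K\nu^2/n^4.
\end{equation}

\begin{lemma}\label{lem:op}
Unfold $VE$ into a $p\times q$ matrix, using any partition of the variables and orthonormal bases of the ranges of the $V_k$. Then
\[
\|VE\|_{\op}^2=\OP\Big(\frac{p+q}n+\nu\Big(\frac{\log n}n\Big)^{3/2}\Big).
\]
In particular, $\|Y_j-X_j\|_{\op}^2=\OP((m+L_j)/n)$.
\end{lemma}

\begin{proof}
Let $D_i$ be the unfolding of $VH_i$ minus an independent copy. By Jensen's inequality, $\E\|VE\|_{\op}\le\E\|\sum_iD_i\|_{\op}$. Let $G_i$ be independent centered Gaussian matrices with the covariance of $D_i$. The first three moments of $D_i$ and $G_i$ agree, and $\E\|G_i\|^4\le3(\E\|D_i\|^2)^2\le3\E\|D_i\|^4$.

By \eqref{eq:var}, adding a suitable independent centered Gaussian matrix to $\sum_iG_i$ produces independent $\mathcal N(0,2K/n)$ entries. A standard Gaussian $p\times q$ matrix has expected operator norm at most $\sqrt p+\sqrt q$ \citep[Theorem~II.13]{DS}. So Jensen's inequality gives $\E\|\sum_iG_i\|_{\op}\lesssim\sqrt{(p+q)/n}$.

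To compare the two sums, define for $\theta>0$
\[
f(M)=\frac1\theta\log\tr\exp\begin{pmatrix}0&\theta M\\\theta M^\top&0\end{pmatrix},
\qquad\text{so that}\quad 0\le f(M)-\|M\|_{\op}\le\frac{\log(p+q)}\theta.
\]
For symmetric matrices $F_u=F_0+uD$, let $\psi(u)=\tr e^{F_u}$. By Duhamel's formula, $\psi^{(k)}(u)$ is the average of $\tr(e^{a_0F_u}De^{a_1F_u}\cdots De^{a_kF_u})$ over the simplex $a_i\ge0$, $\sum a_i=1$. H\"older's inequality for Schatten norms gives $|\psi^{(k)}|\le\|D\|_{\op}^k\psi$, and hence $|(\log\psi)^{(4)}|\le26\|D\|_{\op}^4$. So the fourth derivative of $f$ in any direction $M$ is at most $26\theta^3\|M\|^4$ in absolute value.

Now replace $D_i$ by $G_i$ one index at a time, and expand $f$ around the sum of the other terms. The Taylor terms of order at most three cancel in expectation. By \eqref{eq:fourth}, the remainders total $\lesssim\theta^3\nu^2/n^3$. As $p+q\le2m^d$,
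\[
\E\|VE\|_{\op}\lesssim\sqrt{\frac{p+q}n}+\frac{\log n}\theta+\frac{\theta^3\nu^2}{n^3}.
\]
Taking $\theta^4=n^3\log n/\nu^2$ proves the first claim. For the second, $p=m$, $q=L_j$ and $\nu\lesssim mL_j\log^{d/2}n$. The term involving $\nu$ is then $o(L_j/n)$, because $m\lesssim n^{1/3}$.
\end{proof}

\section{Properties of the bases}\label{app:basis}

\subsection{Approximation and pointwise bounds}

For the kernel basis, $\|f\|_{W_2^\alpha}^2\asymp\sum_\mu\mu^{2\alpha}\langle f,\phi_\mu\rangle^2$. This gives $\|f-\Pi_kf\|\lesssim k^{-\alpha}\|f\|_{W_2^\alpha}$. For a unit function $f$ in the range of $\Pi_k$, the Sobolev embedding on an interval of length $1/k$ gives
\[
f(x)^2\lesssim k\|f\|^2+k^{1-2\alpha}\|f^{(\alpha)}\|^2\lesssim k.
\]
Maximizing over $f$ yields $\sum_{\mu\le k}\phi_\mu(x)^2\lesssim k$, so $\nu(\Pi_k)\lesssim k$.

For the Legendre basis, the bound $\|f-\Pi_kf\|\lesssim k^{-\alpha}\|f\|_{W_2^\alpha}$ is classical \citep{CQ}. So is the pointwise bound
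\[
\phi_\mu(x)^2\le\min\big\{2\mu-1,\ C/\sqrt{x(1-x)}\big\}
\]
\citep[Section~7.21 and Theorem~7.3.3]{Szego}. Squaring and integrating gives $\|\phi_\mu\|_4^4\lesssim\log2\mu$, so $\nu(\Pi_k)\lesssim k\sqrt{\log2k}$. Summing gives $\sum_{\mu\le m}\phi_\mu(x)^2\le m^2$, so $\|h\|_\infty\le m$ for every unit $h\in\M$.

\subsection{Fourth moments of the eigenfunctions}

\begin{lemma}\label{lem:four}
Each of the $r_j$ leading unit eigenfunctions $h$ of $\Gamma_j$ satisfies $\|h\|_4^2\lesssim\tau$.
\end{lemma}

\begin{proof}
We have $\|h\|_4^2\le\|h\|_\infty$. This is $\lesssim\sqrt m\lesssim n^{1/6}$ for the kernel basis, and at most $m\lesssim n^{1/5}$ for the Legendre basis with $\alpha\ge2$.

There remains the Legendre basis with $\alpha=1$. We use the theorem of \citet{Pollard} that the projections $\Pi_m$ are uniformly bounded on $L_p$ for each $4/3<p<4$. Keep the notation of \eqref{eq:eig}, and let $b(y)=\bigotimes_{k\ne j}\Pi_\ell\varphi(y_k)$. The sketch $Y$ is an average of $n$ independent copies of $\varphi(x)b(y)^\top$, where $(x,y)$ has density $A^*$ and $x$ is the $j$-th coordinate. The equation $\Gamma h=\lambda h$ therefore reads
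\[
\lambda h=\Pi_m(g+wh),\qquad g=\Big(1-\frac1n\Big)A^*_{(j)}X^\top h,\qquad
w(x)=\frac1n\int A^*(x,y)\|b(y)\|^2\,\mathrm dy.
\]
By \eqref{eq:eig}, $\|w\|_\infty\le KL/n=o(\lambda)$ and $\|g\|_\infty\le K\sqrt\lambda$. The equation gives $\|\Pi_mg\|\lesssim\lambda$, and \eqref{eq:bias} gives $\|(I-\Pi_m)g\|\le\sigma\sqrt\lambda\lesssim\lambda$. Hence $\|g\|_4\le(\|g\|_\infty\|g\|)^{1/2}\lesssim\lambda^{3/4}$.

Pollard's theorem with $p=3.94$ now yields $\lambda\|h\|_p\lesssim\lambda^{3/4}+o(\lambda)\|h\|_p$. So $\|h\|_p^2\lesssim\sigma^{-1}\lesssim n^{1/(d+1)}$, by \eqref{eq:weak}. Finally,
\[
\|h\|_4^2\le\|h\|_\infty^{0.03}\,\|h\|_p^{1.97}\lesssim n^{0.01+1/(d+1)}\le\tau.\qedhere
\]
\end{proof}

\end{document}
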